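# Integer Multicommodity Flows with Few Commodities

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a fractionally solvable multiflow problem with supply graph $G=(V,E)$, $k$ commodities, integer capacities $c$ and integer requests $r$. Srivastav and Stangier route a $(1-\epsilon)$-fraction of every request integrally if $c,r=\Omega(\epsilon^{-2}\log(|E|+k))$. We ask how large the capacities must be when the size of $G$ is unrestricted. Rounding each commodity on its own works for $c\ge (k-1)/\epsilon$. Whether one can do better depends on the kind of graph.

a) Our main result is that in directed graphs, even acyclic ones, this trivial bound is optimal up to the factor $1-\epsilon$. With minimum capacity $C$, no fraction above $C/(C+k-1)$ can be guaranteed to all commodities. For fixed $k\ge3$ and $C\ge2$ it is NP-hard to guarantee any constant fraction above $C/(C+k-2)$, even on integrally solvable instances. Meeting the requests in full can require $k-1$ extra units of capacity, which is exactly tight, or congestion above $\sqrt k-1$. These lower bounds use requests of very different magnitudes.

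b) In undirected graphs, for each fixed $0<\delta\le1$, the condition $c,r=\Omega(k^{\delta})$ suffices to route an $\Omega(\delta^2)$-fraction of every request in polynomial time.

**Keywords:** multicommodity flows, integer programming, randomized rounding, integrality gap, hardness of approximation.

## 1 Introduction

### (a) The Problem

An instance $(G,H,c,r)$ consists of a directed or undirected supply graph $G=(V,E)$, a demand graph $H$ with edges $(s_1,t_1),\dots,(s_k,t_k)$, integer capacities $c(e)$ and integer requests $r(i)$. An *integer multiflow subject to $c$* is a multiset of $s_i$–$t_i$ paths that uses each edge $e$ at most $c(e)$ times. We write $f(i)$ for the number of paths of commodity $i$. The instance is *integrally solvable* if $f\ge r$ can be achieved, and *fractionally solvable* if this can be done with fractional path values.

Srivastav and Stangier [18] proved that a fractionally solvable instance has an integer multiflow with $f\ge(1-\epsilon)r$ once $c,r=\Omega(\epsilon^{-2}\log(|E|+k))$. They state this for undirected graphs, but their rounding acts on paths and applies to digraphs as well. The term $|E|$ comes from a union bound. For a single commodity it is not needed, and one may hope that $\log k$ is always enough.

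**(1.1) Capacity Threshold Problem.** *Given $k\ge2$ and $0<\epsilon<1$, find the least integer $C=C(k,\epsilon)$ such that every fractionally solvable instance with $k$ commodities and $c,r\ge C$ has an integer multiflow subject to $c$ with $f\ge(1-\epsilon)r$.*

A folklore argument shows that the threshold is finite.

**Proposition 1.2** *Let $(G,H,c,r)$ be fractionally solvable. Then $(G,H,c+k-1,r)$ is integrally solvable. If $c\ge(k-1)/\epsilon$, there is an integer multiflow subject to $c$ with $f\ge(1-\epsilon)r$. Both flows can be found in polynomial time.*

*Proof.* Let $x_i(e)$ be the fractional load of commodity $i$ on $e$. Give commodity $i$ the private capacities $\lceil(1-\epsilon)x_i(e)\rceil$ and take an integer maximum flow, which has value at least $(1-\epsilon)r(i)$. The private capacities of $e$ sum to less than $(1-\epsilon)c(e)+k$. This gives the second claim, and with $\epsilon=0$ the first. □

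This argument ignores all cancellation between the rounding errors of different commodities. We show that in digraphs there need not be any.

### (b) The Results

**Theorem A** *Let $k\ge2$ and $C\ge1$ be integers and let $\eta>0$. There are fractionally solvable $k$-commodity instances on acyclic digraphs, with $c\ge C$ and arbitrarily large requests, in which every integer multiflow subject to $c$ has*
$$\min_i\frac{f(i)}{r(i)}\le\frac{C}{C+k-1}+\eta .$$
*Consequently, for digraphs,*
$$(1-\epsilon)\,\frac{k-1}{\epsilon}\;\le\;C(k,\epsilon)\;\le\;\Big\lceil\frac{k-1}{\epsilon}\Big\rceil .$$

The additive statement of Proposition 1.2 is exactly tight.

**Theorem B** *For every $k\ge2$ there is a fractionally solvable $k$-commodity instance on an acyclic digraph with the following property: neither $(G,H,c+k-2,r)$ nor $(G,H,\gamma c,r)$, for any positive integer $\gamma<\sqrt k$, is integrally solvable.*

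Almost the same limits apply to all efficient algorithms, whether or not they use the linear relaxation.

**Theorem C** *Consider fractionally solvable $k$-commodity instances on acyclic digraphs.*

*(i) Fix $k\ge3$, $C\ge2$ and a number $\lambda$ with $C/(C+k-2)<\lambda<1$. Among instances with $c,r\ge C$, it is NP-hard to distinguish the integrally solvable ones from those that have no integer multiflow subject to $c$ with $f\ge\lambda r$.*

*(ii) Fix $k\ge2$. It is NP-hard to distinguish the integrally solvable instances from those with the property in Theorem B.*

Srivastav and Stangier ask whether integer multiflows admit an approximation scheme. For maximizing $\min_i f(i)/r(i)$ in digraphs, (i) excludes this unless P = NP, already for three commodities and any fixed lower bound on the capacities.

By Theorem A, any constant fraction requires capacities linear in $k$. Undirected graphs, the original setting of [18], behave differently. Logarithms are to base 2.

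**Theorem D** *There is an absolute constant $K$ such that the following holds for all integers $k,h\ge2$. Given a fractionally solvable undirected $k$-commodity instance with $c,r\ge Kh^2k^{6/h}\log^3k$, one can find an integer multiflow subject to $c$ with $f\ge r/(Kh^2)$, in time polynomial in $h$ and the input size.*

### (c) The Methods

Lower bounds for routing usually give every unit of flow its own terminals, which confine it to a few prescribed paths. With only $k$ commodities, units of the same commodity are interchangeable. They can travel on the arcs meant for another commodity and rejoin their own paths elsewhere.

We order the commodities and limit such detours by two different means. Later commodities are *short*: a path can use their arcs only a few times, so an earlier commodity gains little from them. Later commodities are also *wide*: they run in thick bundles, and the arcs of an earlier commodity have too little capacity to divert a bundle. Each bundle crosses independently chosen pieces of the earlier paths. A variance estimate then shows that in every integer multiflow the commodities overlap locally as if they had been rounded independently at random. The last commodity runs through the places where all the errors add up.

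For Theorem D we use $k^{O(1/h)}$ times polylogarithmically many single-commodity flows (for fixed $h$) to embed a graph on the $2k$ terminals. The theorem of [18] is then applied to this small graph.

### (d) Related Work

Randomized rounding is due to Raghavan and Thompson [15]. Leighton, Rao and Srinivasan [14] showed that its congestion $O(\log|E|/\log\log|E|)$ is tight in digraphs. Chuzhoy, Guruswami, Khanna and Talwar [6] proved matching hardness, and a gap $|V|^{\Omega(1/C)}$ for routing with congestion $C$. These are the closest earlier lower bounds. They use many commodities with unit requests, and to our knowledge the bounds they give on congestion or on $C(k,\frac12)$ are at most logarithmic in $k$.

Exact solvability is NP-complete for two commodities [8, 10]. Debgupta, Skutella and Warode [7] recently determined the integral flow-cut gap of every directed two-commodity topology. Saks, Samorodnitsky and Zosin [17] proved that the trivial bound $k$ is tight for the integrality gap of directed multicut. Our grid with one direction per commodity is reminiscent of theirs, and nested paths appear in [14]. The games of Section 2 are a form of Feige's multi-prover systems [9].

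In undirected graphs, congestion polylogarithmic in $k$ is known to suffice (see [5]), so Theorem B separates the two kinds of graphs exponentially. Chalermsook, Chuzhoy, Ene and Li [4] route a $1/\mathrm{polylog}|V|$ fraction of the requests, rounded down, with constant congestion. Section 4 follows the pattern of the cut-matching game [13]. Trade-offs between a constant loss and $k^\delta$ rounds are known from constant-hop expanders and fast algorithms for fractional flows [11, 12]. We use a sparsity theorem from that line of work [3].

## 2 Network Generation

One construction serves for Theorems A, B and C. Its input is a game.

**(2.1) Games.** A *game* $\Gamma$ with $p$ players has finite sets $\Omega$ of outcomes, $Q$ of questions and $A$ of answers. We put $\alpha=|A|$. Player $j$ has a map $\pi_j:\Omega\to Q$ that takes all values equally often. For each outcome $\omega$ and each two players, the game specifies which pairs of their answers *agree at $\omega$*. The set $A$ contains a blank answer $\bot$ that agrees with nothing.

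Under a *strategy* $\varphi_1,\dots,\varphi_p:Q\to A$, player $j$ answers $\varphi_j(\pi_j\omega)$. The game is *perfect* if some strategy makes all pairs of players agree at every outcome. It is *$\delta$-sound* if, under every strategy, some pair agrees for at most a $\delta$-fraction of the outcomes.

Theorems A and B need only the *trivial game*, in which $|\Omega|=|Q|=1$ and no answers agree. It is $0$-sound.

The network has levels $j=1,\dots,p+1$, one for each commodity. Put $Q_j=Q$ and $A_j=A$ for $j\le p$. Let $Q_{p+1}$ have one element, let $\pi_{p+1}$ be constant, and let $A_{p+1}=\{\bot\}$.

**(2.2) Construction of the network $G(\Gamma,\ell)$**

INPUT: A game $\Gamma$ and an integer $\ell\ge2$.
OUTPUT: A digraph with terminals $s_j,t_j$ for $j=1,\dots,p+1$.

*1. Cells.* Put $L_j=\ell^{\,3(p+1-j)+1}$, so that
$$\sum_{i>j}L_i\le L_j/\ell^2. \tag{1}$$
A *cell* is an integer vector $z=(z_1,\dots,z_{p+1})$ with $1\le z_j\le L_j$. A *$j$-line* is obtained by fixing all coordinates except $z_j$. Cut each $j$-line into $L_j/\ell$ *$j$-segments* of $\ell$ consecutive cells.

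*2. Bundles and pieces.* For each cell $z$ we define sets $R_j(z)$ of *$j$-pieces* by induction on $j$. Each $j$-piece has a *type* $(\omega,a_1,\dots,a_j)\in\Omega\times A_1\times\dots\times A_j$. Let $R_0(z)$ be a copy of $\Omega$, each element being its own type.

A *$j$-bundle* $b$ on a $j$-segment $\sigma$ consists of a question $q\in Q_j$, an answer $a\in A_j$ and, for every $z\in\sigma$, a piece $\rho_z(b)\in R_{j-1}(z)$ whose outcome $\omega$ satisfies $\pi_j\omega=q$. Every such choice is a bundle. Put
$$R_j(z)=\{(b,z,x):\ b\text{ is a }j\text{-bundle on the }j\text{-segment containing }z,\ \ 1\le x\le\ell^2\}.$$
The *parent* of $(b,z,x)$ is $\rho_z(b)$. Its type is the type of its parent followed by $a$.

*3. Paths.* For $j=p+1,p,\dots,1$ we turn the $j$-pieces into directed paths.

- A $(p+1)$-piece is a single arc.
- For a $j$-bundle $b$ and a cell $z$ of its segment, the *block* $(b,z)$ is the path through the pieces $(b,z,1),\dots,(b,z,\ell^2)$ in this order. A new arc leads from the end of each piece to the start of the next.
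- The block is *attached* to $\rho_z(b)$ if $j\ge2$ and, in the common type $(\omega,a_1,\dots,a_j)$ of its pieces, $a_j$ agrees at $\omega$ with none of $a_1,\dots,a_{j-1}$. All blocks of level $p+1$ are attached.
- For $j\ge2$, a $(j-1)$-piece is a path through all blocks attached to it, in any order. A new arc, called a *spacer*, precedes each of these blocks, and one more follows the last. The two ends of the piece are new vertices.

The graph built so far is a union of vertex-disjoint paths, each belonging to one cell.

*4. Gates and lanes.* For each $j$-segment $\sigma$ and each $q\in Q_j$ add a new arc, the *$j$-gate* $(\sigma,q)$. If $\sigma$ is the first segment of its line, the tail of the gate is $s_j$. All other ends of gates are new vertices, which we assign to the first cell of $\sigma$.

Let $b$ be a $j$-bundle on $\sigma=(z^1,\dots,z^\ell)$ with question $q$, and let $1\le x\le\ell^2$. The *lane* $(b,x)$ starts at the head of the gate $(\sigma,q)$ and runs through the pieces $(b,z^1,x),\dots,(b,z^\ell,x)$. It ends at the tail of the gate $(\sigma',q)$, where $\sigma'$ is the next segment of the line, or at $t_j$ if there is no next segment. The $\ell+1$ connections are made by new arcs, called *$j$-links*.

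This completes the construction. Arcs other than gates are called *ordinary*.

Apart from arcs at terminals, the only arcs that change the cell are links leaving a piece. Such a $j$-link increases $z_j$ by one and keeps the other coordinates. Inside a cell there are only disjoint paths, gates, and links from gates to these paths. No arc enters a source or leaves a sink. Hence $G(\Gamma,\ell)$ is acyclic.

**Lemma 2.3** *The size of $R_j(z)$ does not depend on $z$, and the type of a uniformly random piece of $R_j(z)$ is uniform. For $j\ge1$ its parent and its last answer are independent and uniform. In a uniformly random $j$-bundle on $\sigma$, the question and the answer are independent and uniform, and given these the pieces $\rho_z(b)$, $z\in\sigma$, are independent.*

*Proof.* Use induction on $j$. If the first sentence holds for $j-1$, then every question in $Q_j$ belongs to equally many $(j-1)$-pieces of each cell. A uniform bundle is therefore obtained by drawing $q$ and $a$ uniformly, and then each $\rho_z(b)$ independently and uniformly among the pieces with question $q$. All claims for $j$ follow. □

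In particular, the number $w_j$ of lanes of level $j$ with a given segment, question and answer depends only on $j$, and $w_j\ge\ell^2$. Put
$$W_j=w_j\cdot|Q_j|\cdot(\text{number of }j\text{-lines}).$$
For an integer $C\ge1$ define capacities $c_C$ as follows. Ordinary arcs get $C$, the $j$-gates with $j\le p$ get $w_j$, and the $(p+1)$-gates get $Cw_{p+1}$. Then $c_C\ge C$ whenever $\ell^2\ge C$.

**Lemma 2.4** *Let $\alpha\ge p$ and take the capacities $c_C$.*

*(i) The requests $W_1,\dots,W_p,\ (C-p/\alpha)W_{p+1}$ are fractionally solvable.*

*(ii) If $\Gamma$ is perfect, the requests $W_1,\dots,W_p,\ (C-1)W_{p+1}$ are integrally solvable.*

*Proof.* An ordinary arc lies on at most one lane of each level. For (i), send $1/\alpha$ along each lane of level $j\le p$ and $C-p/\alpha$ along each lane of level $p+1$. Flow is conserved at the gates, and all capacities are respected.

For (ii), take a strategy under which all pairs always agree. For $j\le p$ send one unit along each lane of level $j$ whose question $q$ and answer $a$ satisfy $a=\varphi_j(q)$. Suppose that two such lanes, of levels $i<j\le p$, share an arc. Then a $j$-piece of the second lies inside an $i$-piece of the first. So the $i$-piece is its ancestor and its block is attached. But its type contains the agreeing answers $\varphi_i(\pi_i\omega)$ and $\varphi_j(\pi_j\omega)$, a contradiction. Hence $C-1$ units fit on every lane of level $p+1$. □

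## 3 Forced Independence and the Capacity Inequality

Throughout this section $\Gamma$ is $\delta$-sound, $C\ge1$ is an integer and $\gamma\ge1$ is real. We fix an integer multiflow in $G(\Gamma,\ell)$ that is *$(C,\gamma)$-bounded*. This means that at most $C$ paths use any ordinary arc, and at most $\gamma w_j$ paths use any $j$-gate with $j\le p$. All expectations refer to uniform distributions.

Along a path of commodity $j$ the coordinate $z_j$ rises from $1$ to $L_j$. The path therefore passes exactly $L_j/\ell$ gates of level $j$. Cutting it in front of each of them divides it into $L_j/\ell$ *legs*.

After its gate, a leg enters the first block of some $j$-bundle $b$. Call the leg *regular* if it leaves each block of $b$ that it enters by a $j$-link. A regular leg visits all $\ell$ blocks of $b$. It enters each of them at the start of a $j$-piece and traverses at least that piece completely.

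For a $j$-piece $\rho$ and a $j$-bundle $b$, counting legs of commodity $j$ only, put
$$X(\rho)=\frac{\#\{\text{regular legs entering their block at }\rho\}}{C},\qquad y(b)=\frac{\#\{\text{regular legs in }b\}}{C\ell^2}.$$
Both numbers lie in $[0,1]$, and $y(b)$ is the average of $X$ over the pieces of any one block of $b$. Let $n_j(z,q,a)$ be the average of $y(b)$ over the bundles with question $q$ and answer $a$ on the $j$-segment containing $z$. There are $w_j/\ell^2$ such bundles, so the bound on the gates gives
$$\sum_{a\in A}n_j(z,q,a)\le\gamma/C\qquad(j\le p). \tag{2}$$

We first show that irregular legs are negligible.

**Lemma 3.1** *For $1\le j\le p+1$ and a random $j$-bundle $b$,*
$$\mathbb E\,y(b)\ \ge\ \frac{f(j)}{C\,|A_j|\,W_j}-\frac2\ell .$$

*Proof.* An irregular leg leaves a block of its bundle either by an $i$-link with $i>j$ or by the spacer that follows the block. In the first case $z_i$ increases, since the path cannot enter $t_i$. By (1) this happens at most $L_j/\ell^2$ times on one path, so it affects at most a $1/\ell$-fraction of the legs. The second case affects at most $C$ legs per block, hence at most $C\ell$ per bundle.

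There are $f(j)L_j/\ell$ legs and $|A_j|W_jL_j/\ell^3$ bundles. Therefore
$$\mathbb E\,y(b)\ge\Big(1-\frac1\ell\Big)\frac{f(j)}{C|A_j|W_j}-\frac1\ell .$$
Finally $f(j)\le C|A_j|W_j$, because the second arc of each path is one of $|A_j|W_j$ links. □

The next lemma is the heart of the proof. It says that inside a typical cell the commodities cannot be correlated.

Let $S\subseteq\{1,\dots,p\}$. For a $j$-piece $\rho$ let $X_S(\rho)$ be the product of $X$ over those ancestors of $\rho$, including $\rho$ itself, whose level lies in $S$. For $\mathbf a\in A^p$ let $m_j^S(z,\omega,\mathbf a)$ be the average of $X_S$ over the pieces of type $(\omega,a_1,\dots,a_j)$ in $R_j(z)$. Thus $m_0^S=1$.

**Lemma 3.2** *For every $S\subseteq\{1,\dots,p\}$,*
$$\mathbb E_{z,\omega,\mathbf a}\Big|\,m_p^S(z,\omega,\mathbf a)-\prod_{j\in S}n_j(z,\pi_j\omega,a_j)\Big|\ \le\ \frac{p}{\sqrt\ell}.$$

*Proof.* If $j\notin S$, then $m_j^S=m_{j-1}^S$ by Lemma 2.3. For $j\in S$ put
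$$\Delta=m_j^S-n_j(z,\pi_j\omega,a_j)\,m_{j-1}^S .$$
Since $0\le n_j\le1$, it suffices by the triangle inequality to prove $\mathbb E|\Delta|\le\ell^{-1/2}$.

Let $\xi$ be the sign of $\Delta$. It is a function of a cell and a type of level $j$. Choose a random cell $z$ and a random $\rho=(b,z,x)\in R_j(z)$, and let $q,a$ be the question and answer of $b$. Conditioning on $z$ and the type of $\rho$, and using Lemma 2.3, we get
$$\mathbb E|\Delta|=\mathbb E\Big[\xi(z,\operatorname{type}\rho)\,\big(X(\rho)-n_j(z,q,a)\big)\,X_S(\rho_z(b))\Big].$$
Only $X(\rho)$ depends on $x$, and its average over $x$ is $y(b)$. Neither $y(b)$ nor $n_j(z,q,a)$ changes as $z$ runs through the segment $\sigma$ of $b$. Averaging over $z\in\sigma$ therefore gives
$$\mathbb E|\Delta|=\mathbb E_b\big[(y(b)-n_j)\,Y(b)\big],\qquad Y(b)=\frac1\ell\sum_{z\in\sigma}\xi\big(z,(\operatorname{type}\rho_z(b),a)\big)\,X_S(\rho_z(b)).$$

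Now condition on $\sigma$, $q$ and $a$. The variable $y(b)-n_j$ has mean zero and absolute value at most one. By Lemma 2.3, $Y(b)$ is an average of $\ell$ independent variables with values in $[-1,1]$, so its variance is at most $1/\ell$. The conditional expectation of the product is a covariance, and by the Cauchy–Schwarz inequality it is at most $\ell^{-1/2}$. □

Put
$$\Phi=\frac1\gamma\sum_{j=1}^p\frac{f(j)}{W_j}.$$
The *load* of a $p$-piece is the number of paths of commodities $1,\dots,p$ that traverse it completely. Fix $0<\tau<1$ and put $\beta=\tau^p/(2\alpha^p)$. Below, $o(1)$ denotes a bound that depends only on $p,C,\alpha,\tau,\ell$ and tends to $0$ as $\ell\to\infty$.

**Lemma 3.3** *There is a function $v(z,\omega)$ with values in $[0,p]$ such that*

*(i) $\mathbb E\,v\ge\Phi-p\delta-pC\alpha\tau-o(1)$;*

*(ii) for all $z$ and $\omega$, at least a $\beta$-fraction of the pieces in $R_p(z)$ with outcome $\omega$ have load at least $v(z,\omega)$.*

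*Proof.* Let $S(z,\omega)$ be the set of those $j\le p$ for which $n_j(z,\pi_j\omega,a)\ge\tau$ for some $a$. By Lemma 3.1 and (2),
$$\frac{f(j)}{CW_j}-\frac{2\alpha}{\ell}\ \le\ \mathbb E\sum_an_j(z,\pi_j\omega,a)\ \le\ \frac\gamma C\,\mathbb P\big(j\in S(z,\omega)\big)+\alpha\tau .$$
Multiplying by $C/\gamma$ and summing over $j$ gives
$$\mathbb E|S(z,\omega)|\ge\Phi-pC\alpha\tau-o(1). \tag{3}$$

Each cell $z$ defines a strategy. On question $q$, player $j$ gives an answer $a$ with $n_j(z,q,a)\ge\tau$ if there is one, and $\bot$ otherwise. Let $\mathbf a(z,\omega)$ be the resulting vector of answers. Call $(z,\omega)$ *good* if no two of these answers agree at $\omega$ and
$$m_p^{S(z,\omega)}\big(z,\omega,\mathbf a(z,\omega)\big)\ge\tau^p/2. \tag{4}$$

By soundness, the first condition fails with probability at most $\delta$. If (4) fails, then for some $S$ and $\mathbf a$ the difference in Lemma 3.2 exceeds $\tau^p/2$ in absolute value. By Markov's inequality and a union bound over $S$ and $\mathbf a$, this has probability at most
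$$2^p\alpha^p\cdot\frac{2p}{\tau^p\sqrt\ell}=o(1).$$
Let $v=|S(z,\omega)|$ for good pairs and $v=0$ for the others. Then (i) follows from (3).

Claim (ii) is trivial unless $(z,\omega)$ is good, so assume it is and write $S=S(z,\omega)$. Since $X_S\le1$, (4) shows that $X_S>0$ for at least a $\tau^p/2$-fraction of the pieces of type $(\omega,\mathbf a(z,\omega))$. These make up at least a $\beta$-fraction of the pieces with outcome $\omega$. No two answers in this type agree, so such a piece is a subpath of each of its ancestors of levels $1,\dots,p$. For every $j\in S$, a path of commodity $j$ traverses the whole ancestor of level $j$. Hence the load of the piece is at least $|S|$. □

Pieces of high load may be rare, but almost every bundle of the last commodity meets one.

**Theorem 3.4 (Capacity inequality)** *For all $p,C,\alpha$ and $0<\eta<1$ there is an $\ell_0$ with the following property. If $\ell\ge\ell_0$, $\gamma\ge1$, and $\Gamma$ is a $\delta$-sound game with $p$ players and $\alpha$ answers, then every $(C,\gamma)$-bounded integer multiflow in $G(\Gamma,\ell)$ satisfies*
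$$\frac1\gamma\sum_{j=1}^p\frac{f(j)}{W_j}+\frac{f(p+1)}{W_{p+1}}\ \le\ C+p\delta+\eta .$$

*Proof.* Fix a $(p+1)$-segment $\sigma$, and let $v_\sigma$ be the average of $v(z,\omega)$ over $z\in\sigma$ and $\omega\in\Omega$. Since $0\le v\le p$, at least a $\tau/p$-fraction of these pairs have $v\ge v_\sigma-\tau$.

A random $(p+1)$-bundle $b$ on $\sigma$ picks its pieces $\rho_z(b)\in R_p(z)$ independently and uniformly. By Lemma 3.3 (ii), the expected number of them with load at least $v_\sigma-\tau$ is at least $\ell\beta\tau/p$. So with probability at least $1-e^{-\ell\beta\tau/p}$ there is such a piece.

The block of $b$ in that cell is a subpath of this piece. Each of its $\ell^2$ pieces then has room for at most $C-v_\sigma+\tau$ paths of commodity $p+1$, and so $Cy(b)\le C-v_\sigma+\tau$. In every case $Cy(b)\le C$. Averaging over $b$ and $\sigma$ gives
$$C\,\mathbb E\,y(b)\le C-\mathbb E\,v+\tau+pe^{-\ell\beta\tau/p}.$$
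With Lemma 3.1 and Lemma 3.3 (i) we obtain
$$\frac{f(p+1)}{W_{p+1}}\le C-\Phi+p\delta+(pC\alpha+1)\tau+o(1).$$
Choose $\tau=\eta/(2pC\alpha+2)$, and then $\ell_0$ so large that the last term is at most $\eta/2$. □

*Proof of Theorem A.* Take the trivial game with $p=k-1$ players and $\alpha>p$ answers. Use the capacities $c_C$ and the requests of Lemma 2.4 (i). The requests are integers, since $\alpha$ divides $|R_p(z)|$ and hence $W_{p+1}$. They grow without bound with $\ell$.

Let $0<\eta'<1$ and let $\ell$ be large. A multiflow subject to $c_C$ is $(C,1)$-bounded. If it has $f\ge\lambda r$, Theorem 3.4 gives
$$\lambda\,(k-1+C-p/\alpha)\le C+\eta'.$$
For large $\alpha$ and small $\eta'$ this is the first claim.

For $C=C(k,\epsilon)$ it follows that $1-\epsilon\le C/(C+k-1)$, which rearranges to the lower bound. The upper bound is Proposition 1.2. □

**Corollary 3.5** *Let $\Gamma$ be a $\frac1{4k^2}$-sound game with $p=k\ge2$ players and $\alpha\ge k$ answers, and let $\ell$ be large in terms of $k$ and $\alpha$. Give $G(\Gamma,\ell)$ the capacities $c_1$ and the requests $W_1,\dots,W_k$, omitting commodity $k+1$. This instance is fractionally solvable and has the property in Theorem B.*

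*Proof.* Fractional solvability follows from Lemma 2.4 (i). Apply Theorem 3.4 with $\eta=\frac1{4k}$ for all $C\le k$. A $(C,\gamma)$-bounded multiflow that meets the requests must satisfy
$$k/\gamma\le C+\tfrac1{2k}. \tag{5}$$
A multiflow subject to $c_1+k-2$ is $(k-1,\,1+k/\ell^2)$-bounded, which contradicts (5) for large $\ell$. A multiflow subject to $\gamma c_1$ is $(\gamma,\gamma)$-bounded. For an integer $\gamma<\sqrt k$ we have $k/\gamma\ge\gamma+1/\gamma$, which again contradicts (5). □

Theorem B is the case of the trivial game.

## 4 Undirected Graphs

We use two known results.

**Lemma 4.1** (Bodwin, Haeupler, Hershkowitz and Tan [3, Theorem 1.3]) *There is an absolute integer constant $B$ with the following property. Let $M_1,M_2,\dots$ be matchings on $m$ vertices such that the ends of each edge of $M_i$ have distance more than $2h$ in $M_1\cup\dots\cup M_{i-1}$. Then $\sum_i|M_i|\le Bh\,m^{1+1/h}$.*

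**Lemma 4.2** (Srivastav and Stangier [18, Corollary 3.4]) *Given a fractionally solvable undirected instance with $c,r\ge36\lceil\log2(|E|+k+1)\rceil$, an integer multiflow subject to $c$ with $f\ge r/2$ can be found in polynomial time.*

Routing several commodities together as one single-commodity flow costs only one rounding error. The price is that we cannot choose which source is joined to which sink. We model this as follows.

There are at most $n$ pairs $(u_i,v_i)$, all points being distinct, where $n\ge2$. A *query* names a set $I$ of pairs. The *reply* is an arbitrary fractional perfect matching between $\{u_i:i\in I\}$ and $\{v_i:i\in I\}$. Put
$$\mu=\lceil n^{1/h}\rceil,\qquad N_0=4(8+4B)h^2\mu,\qquad T=5\lceil\log n\rceil,\qquad N=TN_0 .$$

**Lemma 4.3** *In polynomial time one can make $O(h^2\mu^2\log^2n)$ adaptive queries, naming each pair at most $N$ times, with the following result. The sum of the replies, read as undirected capacities, carries a fractional multiflow of value at least $T\mu/5=\Omega(N/h^2)$ for every pair.*

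*Proof.* We first give a subroutine that routes $\mu$ units for at least half of a nonempty set $Y$ of pairs. It maintains the graph of reply edges with unused capacity, initially empty. A pair is *active* if it has not yet received $\mu$ units and has been named fewer than $N_0$ times. Repeat the following steps.

1. While a pair with fewer than $\mu$ units is joined by a path of at most $8h^2$ edges, send flow along that path until an edge is used up or the pair has $\mu$ units.
2. If fewer than $|Y|/4$ pairs are active, stop.
3. Find a set $I$ of at least $|Y|/(16\mu)$ active pairs such that $u_i$ and $v_j$ have distance more than $2h$ for all $i,j\in I$. Query $I$ and add the reply to the graph.

*Finding $I$.* We cluster the active points $u_i$ by ball growing [2]. Take a remaining point $u$, and let $m_j$ count the remaining points within distance $4hj$ of $u$. Since $m_h\le\mu^h$, some $j<h$ has $m_{j+1}\le\mu m_j$. Make these $m_j$ points a cluster, remove all $m_{j+1}$ points, and continue.

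The clusters contain at least a $1/\mu$-fraction of the active points $u_i$. They have diameter at most $8h(h-1)$ and mutual distance more than $4h$. So each $v_i$ is within distance $2h$ of at most one cluster. By step 1, that cluster does not contain $u_i$.

Select each cluster independently with probability $\frac12$. Let $I$ consist of the pairs for which $u_i$ lies in a selected cluster and $v_i$ is not within distance $2h$ of a selected cluster. A pair whose point $u_i$ is clustered belongs to $I$ with probability at least $\frac14$. The method of conditional expectations gives a set $I$ as required.

*Analysis of the subroutine.* Each pair is named at most $N_0$ times, so there are at most $16\mu N_0$ queries. The total capacity added equals the total number of namings. Of this, at most $8h^2\mu|Y|$ is used in step 1.

The part of the $i$-th reply that is never used is a fractional matching in a bipartite graph. Its support therefore contains a matching $M_i$ whose size is at least its total weight. The edges of $M_i$ stay in the graph until the end, so by step 3 the $M_i$ satisfy the hypothesis of Lemma 4.1. Thus the unused capacity is at most $Bh(2|Y|)^{1+1/h}\le4Bh\mu|Y|$.

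There are therefore at most $N_0|Y|/4$ namings, and at most $|Y|/4$ pairs are named $N_0$ times. Fewer than $|Y|/4$ pairs are active at the end. So at least half of $Y$ has received $\mu$ units.

*Serving all pairs.* Run $T$ phases. In each phase, group the pairs by their number $s$ of earlier successes and run the subroutine afresh on each of the at most $T$ groups. Each phase multiplies $\sum2^{-s}$ by at most $\frac34$. At the end every pair has $2^{-s}\le n(3/4)^T$, and so $s\ge0.4\,T-\log n\ge T/5$. □

Lemma 4.3 treats requests of similar size. The next lemma lets one flow serve all sizes at once. Put $M=4k^2$. A *demand vector* is a function $d$ on the terminals with sum zero, and its *supply* is the sum of its positive entries.

**Lemma 4.4** *Let $d=\sum_\nu d_\nu$, where $\nu$ runs over finitely many nonnegative integers of the same parity. Suppose that each $d_\nu$ is a demand vector with entries divisible by $M^\nu$ and supply at most $kM^{\nu+1}$. If $d$ can be routed in an undirected graph on the terminals with at most $k^2$ edges and capacities $g$, then the $d_\nu$ can be routed simultaneously, as separate fractional flows, within $5g$.*

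*Proof.* Fix $\nu$ and a vertex set $U$ with $d_\nu(U)\ne0$, so that $M^\nu\le|d_\nu(U)|\le kM^{\nu+1}$. The larger indices contribute a multiple of $M^{\nu+2}\ge2kM^{\nu+1}$ to $d(U)$. Adding such a multiple cannot decrease $|d_\nu(U)|$. The smaller indices contribute at most $2kM^{\nu-1}\le M^\nu/4$ in absolute value. So the cut around $U$ has capacity at least $|d(U)|\ge|d_\nu(U)|-M^\nu/4$.

The edges with $g(e)<M^{\nu-1}$ have total capacity at most $M^\nu/4$. Without them the cut still has capacity at least $|d_\nu(U)|/2$. By the max-flow min-cut theorem, $d_\nu$ has a flow within $2g$ that uses only edges with $g(e)\ge M^{\nu-1}$. Taking it acyclic, we may assume that it puts at most $kM^{\nu+1}$ on any edge.

Now fix an edge $e$. The two largest indices that use $e$ contribute at most $4g(e)$. Every other index using $e$ has $M^{\nu+3}\le g(e)$. These contribute at most $kg(e)(M^{-2}+M^{-4}+\cdots)\le g(e)$ in total. □

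*Proof of Theorem D.* By attaching new terminals through edges of capacity $r(i)$, we may assume that the $2k$ terminals are distinct. Let $x_i(e)$ be the loads of a fractional solution with values exactly $r(i)$. Put $\Lambda=36\lceil\log2(k^2+k+1)\rceil$ and use Lemma 4.3 with $n=kM$. Then $\mu=O(k^{3/h})$, and for large $K$ we have $r\ge2\Lambda N$.

Assign commodity $i$ to the *class* $\nu\ge0$ with $M^\nu\le r(i)/(2\Lambda N)<M^{\nu+1}$. Represent it by $n_i=\lfloor r(i)/(2\Lambda NM^\nu)\rfloor$ pairs. Each class has at most $n$ pairs, and
$$\frac{r(i)}{4\Lambda}\le Nn_iM^\nu\le\frac{r(i)}{2\Lambda}. \tag{6}$$
Run Lemma 4.3 for all even classes in parallel, and then for all odd classes. This takes $R=O(h^2k^{6/h}\log^2k)$ rounds.

In each round the replies are produced as follows. For every named pair of a commodity $i$ of class $\nu$, add $M^\nu$ to $d_\nu(s_i)$ and subtract it from $d_\nu(t_i)$. Let $d=\sum_\nu d_\nu$. A combination of the fractional flows routes $d$. Hence $G$ has an integer single-commodity flow for $d$ whose load on each edge $e$ is at most
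$$\sum_i\frac{d(s_i)}{r(i)}\,x_i(e)+1. \tag{7}$$

Decompose this flow into paths from sources to sinks and store them. Let $g(s_it_j)$ be the number of paths from $s_i$ to $t_j$. The graph on the terminals with capacities $g$ routes $d$, so Lemma 4.4 routes all $d_\nu$ within $5g$. Decompose the flow for $d_\nu$ into paths. Divide the amount going from $s_i$ to $t_j$ by $M^\nu$ and spread it evenly over the named pairs of $i$ and $j$. This fractional perfect matching is the reply for class $\nu$.

Let $\bar g$ be the sum of the $g$ over all rounds. Multiply the multiflow of Lemma 4.3 for class $\nu$ by $M^\nu$, and replace its reply edges by the flows that define them. By (6), this routes $\Omega(r(i)/(\Lambda h^2))$ units of every commodity $i$ simultaneously within $5\bar g$.

So for an absolute constant $K_1$, the requests $r'(i)=\lfloor r(i)/(K_1h^2)\rfloor$ are fractionally solvable in the terminal graph with capacities $\Lambda\bar g$. After deleting edges of capacity zero, this graph has at most $k^2$ edges, each of capacity at least $\Lambda$. For large $K$ also $r'\ge\Lambda$. Lemma 4.2 gives an integer multiflow in it with values at least $r'/2\ge r/(Kh^2)$.

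Replace the edges of this multiflow by stored paths of $G$, using each stored path at most $\Lambda$ times. By (6) and (7), the load on $e$ is at most
$$\Lambda\Big(\sum_i\frac{x_i(e)}{2\Lambda}+R\Big)\le\frac{c(e)}2+\Lambda R .$$
Since $\Lambda R=O(h^2k^{6/h}\log^3k)$, this is at most $c(e)$ for large $K$. □

Part b) of the abstract is the case $h=\lceil7/\delta\rceil$.

## 5 NP-hardness

We use the hardness of Label Cover, which follows from the PCP theorem and parallel repetition [1, 16]; see [9] for the regular form. For every $\delta'>0$ there is an alphabet $\Sigma$ for which the following problem is NP-hard.

The input is a bipartite graph with sides $U$ and $U'$, regular on each side, and a map $\psi_e:\Sigma\to\Sigma$ for each edge $e$. A labelling of the vertices by $\Sigma$ *satisfies* $e=uu'$ if $\psi_e$ maps the label of $u\in U$ to the label of $u'\in U'$. One must distinguish the case that some labelling satisfies all edges from the case that none satisfies more than a $\delta'$-fraction.

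The next lemma is a standard consequence.

**Lemma 5.1** *For all $p\ge2$ and $\delta>0$ there is an $\alpha\ge p$ such that it is NP-hard to distinguish perfect from $\delta$-sound games with $p$ players and $\alpha$ answers.*

*Proof.* Take $\delta'=\delta/p^2$ and $Q=U$. An outcome is a vertex $u'\in U'$ together with a sequence $e_1,\dots,e_p$ of edges at $u'$. The question of player $j$ is the end of $e_j$ in $U$, which is uniform by regularity. The answers are the elements of $\Sigma$ and $p$ further symbols that agree with nothing. Answers $a_i,a_j\in\Sigma$ agree if $\psi_{e_i}(a_i)=\psi_{e_j}(a_j)$.

A labelling that satisfies all edges shows that the game is perfect. Suppose instead that no labelling satisfies more than a $\delta'$-fraction. Consider a strategy, which we may assume uses only $\Sigma$, and two players $i\ne j$. Label $U$ by $\varphi_i$, and label each $u'\in U'$ by $\psi_e(\varphi_j(u))$ for a random edge $e=uu'$. The expected fraction of satisfied edges is the probability that $i$ and $j$ agree. This probability is thus at most $\delta'$, and summing over the pairs of players shows that the game is $\delta$-sound. □

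*Proof of Theorem C.* The number $\ell_0$ in Theorem 3.4 depends on the game only through $p$ and $\alpha$, so $\ell$ will be a constant. Then the number of cells is constant, and $|R_j(z)|\le\ell^2\alpha|R_{j-1}(z)|^\ell$. Hence $G(\Gamma,\ell)$, its capacities and its requests can be computed in polynomial time.

(i) Choose $0<\eta<1$ with $C+2\eta<\lambda(C+k-2)$. Apply Lemma 5.1 with $p=k-1$ and $\delta=\eta/p$, and let $\ell\ge\max(\ell_0,C)$. Use the capacities $c_C$ and the requests $W_1,\dots,W_p,(C-1)W_{p+1}$. By Lemma 2.4 the instance is always fractionally solvable, and it is integrally solvable if the game is perfect. If the game is $\delta$-sound, an integer multiflow with $f\ge\lambda r$ would give $\lambda(p+C-1)\le C+2\eta$ by Theorem 3.4. This contradicts the choice of $\eta$.

(ii) Apply Lemma 5.1 with $p=k$ and $\delta=1/(4k^2)$, and build the instance of Corollary 3.5. By Lemma 2.4 it is always fractionally solvable, and it is integrally solvable if the game is perfect. If the game is $\delta$-sound, it has the property in Theorem B. □

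## 6 Conclusion and Open Problems

1. In digraphs the capacity threshold is $(k-1)/\epsilon$, up to rounding and the factor $1-\epsilon$. So for digraphs the term $\log(|E|+k)$ in [18] cannot be replaced by any sublinear function of $k$ alone.

2. For undirected graphs, Problem (1.1) remains open. Theorem D gives a small constant fraction and does not reach $\frac12$. Is $C(k,\epsilon)=O(\epsilon^{-2}\log k)$ there?

3. The worst-case congestion needed to meet all requests in a digraph lies between $\sqrt k-1$ and $k$. What is its true order?

4. In our networks the requests grow rapidly from one commodity to the next. The lower bound of Theorem A therefore does not cover equal requests, or the unweighted total $\sum_if(i)$. Do capacities polylogarithmic in $k$ suffice in these cases?
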